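# The asymptotic memory capacity of the generalized Hopfield network under adversarial corruption of the patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma proved that $n-1$ random patterns can be made stable in a generalized Hopfield network of $n$ neurons with probability tending to one. We determine how much of this capacity remains when an adversary changes up to $k$ bits of each pattern before the weights are chosen. The patterns are uniform and the thresholds are zero. If $k\to\infty$ and $k=o(\sqrt n)$, the capacity is
$$n-(8+o(1))\,k\sqrt{\frac n\pi\log\frac{\sqrt n}{k}} .$$
If $k/\sqrt n\to\infty$ and $k=o(n)$, it is $(1+o(1))n^2/(2\pi k^2)$. The same thresholds govern the linear independence of the corrupted patterns. The proof includes a sharp estimate of the least $\ell_1$ norm of the image of a unit vector under a nearly square random sign matrix.

*Keywords:* Hopfield network; Asymptotic memory capacity; Associative memory; Resilience; Random sign matrix

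## 1. Introduction

A Hopfield network stores patterns as stable states of $n$ threshold neurons with symmetric weights and no self-connections (Hopfield, 1982). Dropping the symmetry gives the generalized Hopfield network (GHN). Its capacity has been measured in two ways.

Abu-Mostafa and St. Jacques (1985) required every set of $m$ patterns to be storable and proved $m\le n$. As Ma (1999) pointed out, this requirement already fails for two patterns at Hamming distance one. The second way requires only that random patterns be storable. In this sense a single neuron has capacity $2n$ (Cover, 1965; Gardner, 1988), and Ma obtained the lower bound $n-1$ and the upper bound $2n$ for the GHN. His lower bound rests on linear independence.

We study the scale between these definitions. The patterns are drawn at random, an adversary who sees them changes at most $k$ bits of each, and the network must store the result. The case $k=0$ is Ma's problem and $k=n$ is the deterministic problem. Unlike in the study of basins of attraction, the weights are chosen after the corruption.

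The closest earlier results concern random matrices. Vu (2008) asked how many entries of a random sign matrix must be changed, in total, to lower its rank. Ferber, Luh and McKinley (2021) proved that an $m\times n$ matrix with $n\ge m+m^{1-\varepsilon/6}$ typically withstands $(1-\varepsilon)n/2$ changes. For nearly square matrices, one change per row already exceeds that budget. Bandeira, Ferber and Kwan (2017) studied the resilience of a single signed sum.

Our problem also leads to the minimum of $n^{-1}\|X^{\mathrm T}\lambda\|_1$ over unit vectors $\lambda$, where $X$ is a $(1-\delta)n\times n$ random sign matrix. Artstein-Avidan, Friedland, Milman and Sodin (2006) proved the lower bound $c\delta^{5/2}/\log(1/\delta)$ for small $\delta>Cn^{-1/6}\log n$, and the survey of Rudelson and Vershynin (2010) records the bound $c\delta^2$. We show that the minimum is $(1+o(1))\delta/\sqrt{8\log(1/\delta)}$ when $\sqrt{(\log n)/n}\le\delta=o(1)$.

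Our main result is that, for $1\le k=o(\sqrt n)$, Ma's value $n-1$ is the true capacity to first order. When also $k\to\infty$, we find the second term with its constant. Section 2 states the results, Section 3 proves them, and Section 4 concludes.

## 2. The main theorem

A GHN is given by a real $n\times n$ matrix $W$ with zero diagonal. As in Ma (1999), the thresholds are zero. A state $x\in\{-1,1\}^n$ is *stable* if $x_i=\operatorname{sgn}((Wx)_i)$ for all $i$, where $\operatorname{sgn}(0)=1$. We write $m$ patterns as the rows of a matrix $X=(x_{\mu j})$, with $m,n\ge2$. It is *storable* if some GHN makes all its rows stable.

**Definition 1.** A *$k$-corruption* of $X$ is a sign matrix that differs from $X$ in at most $k$ entries of each row. Let $r(X)$ be the least $k$ for which some $k$-corruption is not storable. Let $d(X)$ be the least $k$ for which some $k$-corruption has linearly dependent rows.

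Neither quantity increases when rows are added.

**Definition 2.** For $X$ with independent uniform entries, $P_k(m,n)=\mathbb P(r(X)>k)$ is the probability that all $k$-corruptions of $X$ are storable.

We write w.h.p. for "with probability tending to one as $n\to\infty$". Logarithms are natural.

**Theorem 1.** *Let $X$ be a uniformly random $m\times n$ sign matrix.*

(i) *If $m\ge n$, then always $r(X)\le1$.*

(ii) *Let $t=n-m$ satisfy $1\le t=o(n)$, and put*
$$k_*=\frac{\sqrt\pi}{8}\,\frac{t}{\sqrt{n\log(n/t)}} .$$
*For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that w.h.p. $|r(X)-k_*|\le\varepsilon k_*+C_\varepsilon$.*

(iii) *If $2\le m=o(n)$, then w.h.p. $r(X)=(1+o(1))a_mn$, where $a_m=2^{-2p-1}\binom{2p}{p}$ and $p=\lfloor m/2\rfloor$.*

(iv) *If $m/n\to\alpha\in(0,1)$, then w.h.p. $c_\alpha\sqrt n\le r(X)\le C_\alpha\sqrt n$, for positive constants $c_\alpha,C_\alpha$.*

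*Parts* (ii)–(iv) *also hold for $d(X)$. All four parts remain true if $W$ is required to be symmetric.*

Part (i) is essentially the argument of Abu-Mostafa and St. Jacques, and (iv) follows quickly from known estimates. The main assertion is (ii). Since $a_m\sim(2\pi m)^{-1/2}$, solving for $m$ and using monotonicity gives the capacities.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$.*

(a) *If $1\le k=o(\sqrt n)$, then $P_k(m,n)\to1$ for $m\le(1-\varepsilon)n$, and $P_k(m,n)=0$ for $m\ge n$.*

(b) *If $k\to\infty$ and $k=o(\sqrt n)$, put $\Delta=8k\sqrt{(n/\pi)\log(\sqrt n/k)}$. Then $P_k(m,n)\to1$ for $m\le n-(1+\varepsilon)\Delta$, and $P_k(m,n)\to0$ for $m\ge n-(1-\varepsilon)\Delta$.*

(c) *If $k/\sqrt n\to\infty$ and $k=o(n)$, put $M=n^2/(2\pi k^2)$. Then $P_k(m,n)\to1$ for $m\le(1-\varepsilon)M$, and $P_k(m,n)\to0$ for $m\ge(1+\varepsilon)M$.*

Thus asymmetric weights bring no gain at the precision of these formulas. Part (ii) also shows that a bounded number of changes per pattern suffices to make $n-\lceil\sqrt{n\log n}\,\rceil$ random patterns dependent, or unstorable. The constant in (ii) comes from the following estimate.

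**Theorem 2.** *If $\sqrt{n\log n}\le t=n-m=o(n)$, then w.h.p.*
$$\min_{\|\lambda\|_2=1}\|X^{\mathrm T}\lambda\|_1=(1+o(1))\frac{t}{\sqrt{8\log(n/t)}} .$$

## 3. The proof of the main theorem

There are two obstacles. First, the minimum in Theorem 2 is much smaller than the error in the usual comparison of sign matrices with Gaussian matrices. We therefore reduce the problem to dimension $O(t)$ before comparing. Second, the adversary needs an exact linear relation but can only change signs. We round an approximate relation to an integer vector, and show that its coordinates are varied enough to solve a subset-sum problem in every column.

We begin by relating storage to rank. The first step is a symmetric form of Lemma 1 of Ma (1999), using the projection rule (Personnaz, Guyon & Dreyfus, 1985; Kanter & Sompolinsky, 1987).

**Lemma 1.** *For every $X$, with general or with symmetric weights, $|r(X)-d(X)|\le1$, and $r(X)\le1$ if $m\ge n$. Moreover,*
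$$d(X)\ge\min_{\lambda\ne0}\frac{\|X^{\mathrm T}\lambda\|_1}{2\|\lambda\|_1}.\tag{1}$$

**Proof.** Let $\Pi$ be the orthogonal projection onto the row space of a sign matrix $\tilde X$. If this space contains no coordinate vector $e_i$, then every $\Pi_{ii}<1$. The symmetric matrix $W=\Pi-\operatorname{diag}\Pi$ then stores $\tilde X$, since $(Wx)_i=(1-\Pi_{ii})x_i$ for each row $x$.

So an unstorable $\tilde X$ satisfies $\tilde X^{\mathrm T}\lambda=e_i$ for some $\lambda$ and $i$. Replacing column $i$ by a copy of another column makes the rows dependent. Hence $d\le r+1$.

Conversely, suppose $\lambda\neq0$ is orthogonal to columns $2,\dots,n$ of $\tilde X$. We may assume that some $\lambda_\mu<0$. Replace column 1 by $(\operatorname{sgn}\lambda_\mu)_\mu$. For any weights, the inputs $H_\mu$ of neuron 1 satisfy $\sum\lambda_\mu H_\mu=0$. Stability would make every term nonnegative and one term positive. Hence $r\le d+1$. If $m\ge n$, such a $\lambda$ exists for $X$ itself, so $r\le1$.

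Finally, if a $k$-corruption satisfies $\tilde X^{\mathrm T}\lambda=0$, then $\|X^{\mathrm T}\lambda\|_1=\|(X-\tilde X)^{\mathrm T}\lambda\|_1\le2k\|\lambda\|_1$. □

We use the following known results. Here $c,C$ are positive constants, which inside a proof may depend on the parameters fixed there. The operator norm is written $\|\cdot\|$.

**(A)** (Rudelson & Vershynin, 2009.) An $m'\times n'$ random sign matrix with $m'<n'$ has least singular value at least $c(n'-m')/\sqrt{n'}$, except with probability $2e^{-c(n'-m')}$.

**(B)** (Hanson–Wright inequality; Rudelson & Vershynin, 2013.) Let $y$ have independent, centred, uniformly subgaussian coordinates of variance one. For positive semidefinite $R\ne0$ and $0<\delta<1$,
$$\mathbb P\big(|y^{\mathrm T}Ry-\operatorname{tr}R|>\delta\operatorname{tr}R\big)\le2\exp(-c\delta^2\operatorname{tr}R/\|R\|).$$

**(C)** (Oymak & Tropp, 2018, lower bound in Theorem II.) Let $m/n\to1$, let $g$ be standard Gaussian in $\mathbb R^m$, and let $E$ be a closed set of unit vectors. If $\mathbb E\max_{\lambda\in E}g\cdot\lambda\le(1-\varrho)\sqrt n$ with $\varrho>0$ fixed, then w.h.p. $\min_{\lambda\in E}\|X^{\mathrm T}\lambda\|_2\ge\varrho\sqrt n/2$.

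**(D)** (The min–max inequality of Gordon, 1985.) Let $\Gamma\in\mathbb R^{D\times q}$ and $h\in\mathbb R^D$ be standard Gaussian. For a compact set $A$ of unit vectors in $\mathbb R^q$ and a compact set $S\subset\mathbb R^D$,
$$\mathbb E\min_{a\in A,\,y\in S}\|\Gamma a-y\|_2\ge\mathbb E\operatorname{dist}(h,S)-\sqrt q .$$

We also use the standard bound $\|X\|\le3\sqrt n$, valid w.h.p. for $m\le n$. In Lemmas 2–7 we assume
$$\sqrt{n\log n}\le t=n-m=o(n),\qquad\tau=\sqrt{2\log(n/t)}.\tag{2}$$
Then $\tau\to\infty$ and $\tau^2\le\log n$. Put $P_\eta=I-X^{\mathrm T}(XX^{\mathrm T}+\eta I)^{-1}X$. By (A), w.h.p. $X$ has full rank, and then $P_0$ is the projection onto $\ker X$.

**Lemma 2.** *There is an absolute constant $a>0$ such that, with $\ell=\lfloor at/\tau^2\rfloor$, the following hold w.h.p.*

(a) *For $\eta\in\{0,t^2/n\}$, every principal submatrix of $P_\eta$ of order at most $\ell$ has its eigenvalues in $[ct/n,Ct/n]$.*

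(b) $\max_j(P_0)_{jj}\le(1+o(1))t/n$.

(c) *Every $z$ in the row space of $X$ satisfies $\|z\|_2\le C\tau\|z\|_1/\sqrt t$.*

**Proof.** Fix a set $J$ of at most $\ell=o(t)$ columns. Let $X_J$ consist of these columns, let $Y$ consist of the others, and put $R_\eta=(YY^{\mathrm T}+\eta I)^{-1}$. The Woodbury identity gives
$$(P_\eta)_{JJ}=(I+X_J^{\mathrm T}R_\eta X_J)^{-1}.\tag{3}$$

By (A), $\|R_0\|\le Cn/t^2$ except with probability $2e^{-ct}$. In that case $cR_0\preceq R_\eta\preceq R_0$.

The number $1/(R_0)_{\mu\mu}$ is the squared distance of row $\mu$ of $Y$ from the span of the other rows. By (B), these squared distances all lie within a factor $1\pm\delta$ of $t-|J|+1$, outside a further event of probability $2me^{-c\delta^2t}$. With $\delta=1/4$, it follows that $\operatorname{tr}R_\eta$ is of order $n/t$ and that $\operatorname{tr}R_\eta/\|R_\eta\|\ge ct$.

Condition on $Y$ and apply (B) to $X_Ju$, for $u$ in a $1/4$-net of the unit sphere. This gives
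$$\|X_J^{\mathrm T}R_\eta X_J-(\operatorname{tr}R_\eta)I\|\le\tfrac12\operatorname{tr}R_\eta$$
except with probability $2\cdot9^\ell e^{-ct}$. Since $(9en/\ell)^\ell\le e^{at}$ for large $n$, a union bound and (3) prove (a) when $a$ is small. Taking $|J|=1$ and $\delta=t^{-1/4}$ in both applications of (B) proves (b).

For (c), split $z=z_0+z_1+\cdots$ into blocks of $\ell$ coordinates in order of decreasing magnitude, as is usual in compressed sensing. Then $\sum_{i\ge1}\|z_i\|_2\le\|z\|_1/\sqrt\ell$. Since $P_0z_0=-\sum_{i\ge1}P_0z_i$, part (a) gives $\|z_0\|_2\le C\sum_{i\ge1}\|z_i\|_2$. □

Call a unit vector $\lambda$ *nearly null* if $\|X^{\mathrm T}\lambda\|_1\le t/\tau$. By Lemma 2(c), w.h.p. every such vector satisfies
$$\|X^{\mathrm T}\lambda\|_2\le C_0\sqrt t,\tag{4}$$
where $C_0$ is absolute.

**Lemma 3.** *W.h.p., uniformly over nearly null $\lambda$,*
$$\|\lambda\|_1=(1+o(1))\sqrt{2n/\pi},\qquad\sum_{|\lambda_\mu|>\tau/\sqrt n}\lambda_\mu^2=o(1),$$
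*and at least $n/2$ coordinates satisfy $|\lambda_\mu|\ge1/(2\sqrt n)$.*

**Proof.** For $u\in\mathbb R^m$, let $w(u)$ be the quadratic Wasserstein distance between the empirical law of its coordinates and $N(0,1)$. Fix $\delta>0$, and let $E$ be the set of unit vectors with $w(\sqrt m\lambda)\ge\delta$.

For $\lambda\in E$ we have $\|\sqrt m\lambda-g\|_2^2\ge m(\delta-w(g))_+^2$, and $w(g)\to0$ in probability. Expanding the square gives
$$\mathbb E\max_{\lambda\in E}g\cdot\lambda\le(1-\delta^2/2+o(1))\sqrt n .$$
By (C) and (4), w.h.p. $E$ contains no nearly null vector. Thus $w(\sqrt m\lambda)=o(1)$ uniformly over nearly null $\lambda$. This implies all three assertions, because $\tau\to\infty$ and $\mathbb P(|N(0,1)|>1/2)>0.6$. □

**Lemma 4.** *For fixed $\varepsilon\in(0,1)$, w.h.p. every unit vector $\lambda$ satisfies $\|X^{\mathrm T}\lambda\|_1>(1-\varepsilon)t/(2\tau)$.*

**Proof.** *Reduction of the dimension.* Fix an integer $K\ge2$ with $(1-\varepsilon)\sqrt{K/(K-1)}\le1-\varepsilon/2$. Put $D=Kt$ and $q=D-t$. Choose a uniformly random set $I$ of $q$ rows, independently of $X$. Let $Z$ consist of these rows and $X'$ of the other $n-D$ rows.

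By Lemma 2 applied to $X'$, w.h.p. there is a $D\times n$ matrix $B$, depending only on $X'$, whose rows are an orthonormal basis of $\ker X'$ and which satisfies
$$\max_j\|Be_j\|_2^2\le\sigma^2D/n,\qquad\sigma=1+o(1).$$
The columns of $BZ^{\mathrm T}$ are independent and uniformly subgaussian given $X'$. A net argument therefore gives $\|BZ^{\mathrm T}\|\le C_1\sqrt D$ w.h.p., with $C_1$ absolute.

Let $A$ be the set of unit vectors $a\in\mathbb R^q$ with $\|a\|_\infty\le2\tau/\sqrt q$. Let $S$ be the set of vectors $y=\sqrt{n/q}\,Bz$ such that
$$\|z\|_1\le(1-\varepsilon)t/(2\tau),\qquad\|z\|_2\le C_0\sqrt t,\qquad\|y\|_2\le2C_1\sqrt D .$$
Define $\Psi(Z)=\min_{a\in A,\,y\in S}\|BZ^{\mathrm T}a-y\|_2$.

Suppose that the lemma fails for some $\lambda$, chosen as a function of $X$. Write its restriction to $I$ as $\lambda_I=\lambda'+\lambda''$, where $\lambda'$ contains the coordinates of magnitude at most $\tau/\sqrt n$. Over the choice of $I$, Lemma 3 shows that $\|\lambda''\|_2^2$ has mean $o(q/n)$. It also shows that $\|\lambda'\|_2^2$ has mean $(1+o(1))q/n$ and variance $O(q\tau^2/n^2)$.

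So w.h.p. $a=\lambda'/\|\lambda'\|_2$ belongs to $A$ and is within $o(1)$ of $\sqrt{n/q}\,\lambda_I$. Since $BX^{\mathrm T}\lambda=BZ^{\mathrm T}\lambda_I$, the choice $z=X^{\mathrm T}\lambda$ gives $\Psi(Z)=o(\sqrt D)$. It therefore suffices to show, conditionally on $X'$, that w.h.p. $\Psi(Z)\ge c\sqrt D$.

*The Gaussian case.* Let $G\in\mathbb R^{q\times n}$ and $h\in\mathbb R^D$ be standard Gaussian. The coordinates of $\zeta=\sqrt{n/D}\,B^{\mathrm T}h$ have variance at most $\sigma^2$. Hence
$$\mathbb E\sum_j(|\zeta_j|-\sigma\tau)_+^2=o(ne^{-\tau^2/2})=o(t).$$
So w.h.p. $\zeta\cdot z\le\sigma\tau\|z\|_1+o(\sqrt t)\|z\|_2$ for all $z$. This gives $2h\cdot y\le(1-\varepsilon/2+o(1))t$ on $S$, and
$$\operatorname{dist}(h,S)^2\ge\|h\|_2^2-2\max_{y\in S}h\cdot y\ge q+\varepsilon t/3 .$$
The matrix $BG^{\mathrm T}$ is standard Gaussian, so (D) yields $\mathbb E\Psi(G)\ge c_1\sqrt D$ with $c_1=c_1(\varepsilon)>0$.

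*Comparison.* We use a smoothed minimum, as in Lindeberg-type arguments such as that of Oymak and Tropp. Fix $\delta>0$. Let $\mathcal N$ be the product of a $\delta$-net of $A$ and a $\delta\sqrt D$-net of $S$, with $\log|\mathcal N|\le LD$ and $L=L(\delta)$. Put $\beta=L\sqrt D/\delta$ and
$$\psi_{a,y}(Z)=\big(\delta^2D+\|BZ^{\mathrm T}a-y\|_2^2\big)^{1/2},\qquad F=-\beta^{-1}\log\sum_{(a,y)\in\mathcal N}e^{-\beta\psi_{a,y}} .$$
For every real matrix $Z$,
$$\Psi-\delta\sqrt D\le F\le\Psi+\delta\|BZ^{\mathrm T}\|+2\delta\sqrt D.\tag{5}$$

Let $\partial$ denote differentiation in $Z_{\mu j}$, and put $\kappa=\tau/\sqrt n$. The vector $\partial(BZ^{\mathrm T}a)=a_\mu Be_j$ has norm at most $C\kappa$. Using also $\|a\|_2=\|B\|=1$, we get
$$|\partial^i\psi|\le C\kappa^iD^{(1-i)/2}\quad(i=1,2,3),\qquad\sum_{\mu,j}(\partial\psi)^2\le1 .$$
Write $\langle\cdot\rangle$ for the average over $\mathcal N$ with weights proportional to $e^{-\beta\psi}$. Then $\partial F=\langle\partial\psi\rangle$ and
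$$\partial^3F=\langle\partial^3\psi\rangle-3\beta\big(\langle\partial\psi\,\partial^2\psi\rangle-\langle\partial\psi\rangle\langle\partial^2\psi\rangle\big)+\beta^2\big\langle(\partial\psi-\langle\partial\psi\rangle)^3\big\rangle .$$
Hence $|\partial^3F|\le C\kappa^3+CD\kappa\langle(\partial\psi)^2\rangle$.

Move the single entry $Z_{\mu j}$ by at most 2. The weights change by bounded factors, since $\beta\kappa\to0$, and $\partial\psi$ changes by at most $C\kappa^2/\sqrt D$. With each supremum taken over such moves, we obtain at every real $Z$
$$\sum_{\mu,j}\sup(\partial F)^2\le C,\qquad\sum_{\mu,j}\sup|\partial^3F|\le CD(n\kappa^3+\kappa)=o(\sqrt D).\tag{6}$$
The last equality holds because $\tau^3\sqrt{t/n}\to0$.

Along the path $\sqrt s\,Z+\sqrt{1-s}\,G$, Gaussian integration by parts gives
$$\frac{d}{ds}\mathbb EF=\frac12\sum_{\mu,j}\mathbb E\big[s^{-1/2}Z_{\mu j}\,\partial F-\partial^2F\big].$$
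Averaged over the sign $Z_{\mu j}$, the first term is the mean of $\partial^2F$ on the segment joining the two possible values of that entry. So (6) gives $\mathbb EF(Z)=\mathbb EF(G)+o(\sqrt D)$.

By (6) and the Efron–Stein inequality, $\operatorname{Var}F(Z)\le C$. Now (5) shows that w.h.p. $\Psi(Z)\ge(c_1-(C_1+3)\delta-o(1))\sqrt D$. A small $\delta$ completes the proof. □

**Lemma 5.** *For fixed $\varepsilon>0$, w.h.p. some unit vector $\lambda$ satisfies $\|X^{\mathrm T}\lambda\|_1\le(1+\varepsilon)t/(2\tau)$.*

**Proof.** *Small singular values.* We apply the usual resolvent derivation of the Marchenko–Pastur law at scale $t^2/n$. Fix $y>0$, and put $\eta=yt^2/n$, $R=(XX^{\mathrm T}+\eta I)^{-1}$ and $T=\eta\operatorname{tr}R/t$.

If $x$ is row $\mu$, then $1/R_{\mu\mu}=\eta+x^{\mathrm T}P_\eta^{(\mu)}x$, where $P_\eta^{(\mu)}$ is formed without that row. Its norm is at most one, and by interlacing its trace is $t(1+T)+O(1)$. Since $\eta=o(t)$, (B) gives $1/R_{\mu\mu}=(1+o(1))t(1+T)$ for all $\mu$ w.h.p. Summing the $R_{\mu\mu}$, we obtain $T(1+T)\to y$ in probability.

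Let $s_i$ be the singular values of $X$, and let $\nu_n$ put mass $1/t$ at each point $ns_i^2/t^2$. For every $y>0$ we have shown that, in probability,
$$\int\frac{d\nu_n(x)}{x+y}=\frac Ty\longrightarrow\frac{2}{1+\sqrt{1+4y}}=\int_{1/4}^\infty\frac{\sqrt{4x-1}}{2\pi x}\,\frac{dx}{x+y}.$$
So $\nu_n$ converges vaguely in probability to the measure with density $\sqrt{4x-1}/(2\pi x)$ on $[1/4,\infty)$.

Fix $\delta\in(0,1)$ and put $s=(1+\delta)t/(2\sqrt n)$. W.h.p. the number $b$ of singular values at most $s$ satisfies $b\ge ct$. Let $Q$ be the projection onto the span of the corresponding singular vectors in $\mathbb R^n$. Then
$$QP_0=0,\qquad Q\preceq2P_{t^2/n},\qquad\|QX^{\mathrm T}\lambda\|_2\le s\|\lambda\|_2\quad\text{for all }\lambda.\tag{7}$$

Let $\Pi$ be $Q$ or $P_0$. By Lemma 2(a), any $\ell-1$ entries of row $i$ of $\Pi$ have sum of squares at most $C(t/n)^2$. The whole row has sum of squares $\Pi_{ii}\le Ct/n$. Separating the $\ell-1$ largest entries and using $t^2\ge n\tau^2$, we get
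$$\sum_j\Pi_{ij}^4\le C(t/n)^4+C(t/n)^3/\ell\le C(t/n)^4.\tag{8}$$

*A vector of small $\ell_1$ norm.* Fix $X$ with these properties. Let $u\sim N(0,Q)$ and $\sigma_j^2=Q_{jj}$. Put $\theta=(1-\delta)\tau$ and $\phi(x)=\operatorname{sgn}(x)\mathbf 1_{\{|x|>\theta\}}$. For a standard normal $g$,
$$p:=\mathbb P(|g|>\theta)=(t/n)^{(1-\delta)^2+o(1)},\qquad\phi_1:=\mathbb E\,g\phi(g)=(1+o(1))\theta p .$$
Set $w_j=\sigma_j\phi(u_j/\sigma_j)$ if $\sigma_j^2\ge b/(n\tau^4)$, and $w_j=\phi_1u_j$ otherwise. Write $w=\phi_1u+\xi$.

The function $\phi(x)-\phi_1x$ has Gaussian second moment at most $p$, and its Hermite expansion has no terms of degree below three. For indices $i,j$ of the first kind it follows that
$$|\mathbb E\xi_i\xi_j|\le\frac{p|Q_{ij}|^3}{\sigma_i^2\sigma_j^2}\le Cp\tau^8(n/t)^2|Q_{ij}|^3 .$$
For the other indices $\xi_j=0$. By Hölder's inequality and (8),
$$\mathbb E\|\Pi\xi\|_2^2\le Cp\tau^8t^2/n=o(p^2b)\qquad(\Pi=Q,\ P_0).$$

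The vector $z=w-P_0w=w-P_0\xi$ lies in the row space of $X$, and $Qz=\phi_1u+Q\xi$. Since $\sum\sigma_j\le\sqrt{nb}$,
$$\mathbb E\|z\|_1\le\big(p+\phi_1\tau^{-2}+o(p)\big)\sqrt{nb}=(1+o(1))p\sqrt{nb},\qquad\mathbb E\|Qz\|_2\ge(1-o(1))\theta p\sqrt b .$$
Let $M$ be the minimum in Theorem 2. By (7), $M\|Qz\|_2\le s\|z\|_1$. Taking expectations gives
$$M\le(1+o(1))\frac{s\sqrt n}{\theta}=(1+o(1))\frac{1+\delta}{1-\delta}\cdot\frac{t}{2\tau}.$$
It remains to take $\delta$ small. □

Lemmas 4 and 5 prove Theorem 2. We turn to exact relations. Fix $\omega\ge1$ and put
$$N=\omega\tau n/t .$$
By (2), $N\to\infty$ and $N\le\omega\sqrt n$. Call $v\in\mathbb Z^m$ *admissible* if $\|v\|_2\le2N\sqrt n$, at least $n/2$ coordinates satisfy $|v_\mu|\ge N/3$, and $\|X^{\mathrm T}v\|_1\le4\omega n^{3/2}$.

**Lemma 6.** *There is $\rho=\rho(\omega)>0$ such that w.h.p., for every admissible $v$, any $\lceil n/2\rceil$ coordinates of $v$ have more than $\rho N$ distinct absolute values.*

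**Proof.** Fix $v$ satisfying the first two conditions, and let $x$ be a column of $X$. By the Littlewood–Offord inequality of Erdős (1945), $x\cdot v$ lies in a given interval of length $N/3$ with probability at most $C/\sqrt n$. For an interval of length $\sqrt n$ the probability is therefore at most $C/N$. Hence $\mathbb E\exp(-|x\cdot v|/\sqrt n)\le C/N$. By independence of the columns and Markov's inequality, $v$ is admissible with probability at most $(C/N)^n$.

Now count the vectors with $\|v\|_2\le2N\sqrt n$ that violate the conclusion. There are $e^{O(N\log n)}=e^{o(n)}$ choices for the set of absolute values. There are at most $2^n$ choices for the $\lceil n/2\rceil$ positions, and at most $(2\rho N)^{\lceil n/2\rceil}$ choices for the entries there. The remaining entries have at most
$$e^{4n}\Big(\sum_{a\in\mathbb Z}e^{-a^2/N^2}\Big)^{m-\lceil n/2\rceil}\le e^{4n}(3N)^{m-\lceil n/2\rceil}$$
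choices. For $\rho\le1$ the total is at most $(C\sqrt\rho\,N)^n$. A union bound finishes the proof when $\rho$ is small. □

**Lemma 7.** *Let $\gamma=10^{-5}$ and $\rho>0$. There is $L=L(\rho)$ such that the following holds for large $n$. Suppose that $y\in\mathbb Z^m$ satisfies:*

(a) $\|y\|_2\le2N\sqrt n$, $\|y\|_1\ge Nn/2$, *and* $\sum y_\mu=2s$ *with* $s\in\mathbb Z$, $|2s|\le\gamma Nn$;

(b) *any $\lceil3n/4\rceil$ coordinates take more than $\rho N$ values and have greatest common divisor one.*

*Then for every set $E$ of at most $\gamma n$ indices there is a set $T$, disjoint from $E$, with*
$$\sum_{\mu\in T}y_\mu=s,\qquad|T|\le L(1+|s|/N).$$

**Proof.** The positive coordinates have sum at least $Nn/5$, and those below $N/10$ contribute at most $Nn/10$. By Cauchy–Schwarz, at least $n/400$ coordinates are at least $N/10$. Likewise, at least $n/400$ are at most $-N/10$. At most $n/2500$ have magnitude above $100N$.

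While the remaining target exceeds $100N$ in magnitude, add to $T$ an unused index outside $E$ whose value has the sign of the target and magnitude in $[N/10,100N]$. This takes at most $10|s|/N\le5\gamma n$ steps, so such indices are always available. It leaves a target $s'$ with $|s'|\le100N$.

Let $V$ be the set of values in $[-100N,100N]$ that occur at $n^{1/3}$ or more unused indices outside $E$. The number of indices with $y_\mu\notin V$ is at most
$$n/2500+6\gamma n+(200N+1)n^{1/3}<n/2000 .$$
So $|V|>\rho N$, $\gcd V=1$, and $V$ contains elements $a\ge N/10$ and $-a'\le-N/10$. The image $\bar V$ of $V$ in $\mathbb Z_a$ contains zero, generates the group, and has at least $\rho N/2001\ge c\rho a$ elements.

Suppose that the $h$-fold sumset $h\bar V$ is not all of $\mathbb Z_a$, and let $H$ be its stabilizer. Then $\bar V$ meets at least two cosets of $H$, and the theorem of Kneser (1953) gives
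$$a>|h\bar V|\ge h|\bar V+H|-(h-1)|H|\ge h|\bar V|/2 .$$
Therefore $h\bar V=\mathbb Z_a$ for $h=\lceil2/(c\rho)\rceil$.

Put $i=1000(h+1)$, so that $s'+ia'\ge100hN$. Choose a sum $u$ of $h$ elements of $V$ with $u\equiv s'+ia'\pmod a$. As $|u|\le100hN$, we have $s'=u+i'a+i(-a')$ with $i'\ge0$ bounded in terms of $\rho$. So $s'$ is a sum of boundedly many elements of $V$. Each is available at $n^{1/3}$ or more indices, so distinct indices can be used. □

**The Proof of the Main Theorem.** Part (i) is in Lemma 1. By the same lemma, it suffices to prove (ii)–(iv) for $d(X)$.

(ii) First assume (2), and fix $\varepsilon\in(0,1)$. Note that
$$k_*=\frac{t/(2\tau)}{2\sqrt{2n/\pi}} .$$
For nearly null $\lambda$, Lemmas 3 and 4 bound the ratio in (1) below by $(1-\varepsilon-o(1))k_*$. For every other unit vector the ratio is at least $t/(2\tau\sqrt n)>k_*$. This proves the lower bound.

For the upper bound, take $\omega=6/\varepsilon$ and fix $X$ satisfying the conclusions of the lemmas and $\|X\|\le3\sqrt n$. We construct the corruption in three steps.

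*Step 1: the integer vector.* Take $\lambda$ from Lemma 5. It is nearly null. Set $v_\mu=\lfloor N\sqrt n\,\lambda_\mu\rfloor+b_\mu$, with independent fair bits $b_\mu$.

With probability $1/2$, $\sum v_\mu$ is even. By Hoeffding's inequality, w.h.p. no integer in $[2,n^2]$ divides more than $0.6n$ coordinates. Fix an outcome with both properties. Since $\|v\|_\infty=O(n)$, any $\lceil3n/4\rceil$ coordinates have greatest common divisor one.

Put $z=X^{\mathrm T}v$. We have $\|v-N\sqrt n\lambda\|_\infty\le1$, so Lemma 3 and (4) give
$$\|v\|_1=(1+o(1))\sqrt{2/\pi}\,Nn,\qquad\|z\|_2\le C_0N\sqrt{nt}+3n=o(Nn).$$
Also,
$$\|z\|_1\le(1+\varepsilon)N\sqrt n\frac t{2\tau}+3n^{3/2}=(1+2\varepsilon)N\sqrt n\frac t{2\tau}.$$
These bounds and Lemma 3 show that $v$ is admissible. With $k=\lceil(1+3\varepsilon)k_*\rceil$, they also give $\|z\|_1\le2k\|v\|_1$.

*Step 2: approximate cancellation.* Call an entry $(\mu,j)$ eligible if $v_\mu x_{\mu j}z_j>0$. Mark the eligible entries independently, those in column $j$ with probability $p_j=|z_j|/(\|v\|_1+|z_j|)$. Then $\sum p_j\le2k$.

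Let $f_j$ be the sum of $2|v_\mu|$ over the marks in column $j$. When $z_j\neq0$, the eligible entries of that column have $\sum|v_\mu|=(\|v\|_1+|z_j|)/2$. So $\mathbb Ef_j=|z_j|$, and
$$\mathbb E\sum_j(f_j-|z_j|)^2\le8k\|v\|_2^2\le32kN^2n.\tag{9}$$

Let $n_\mu$ be the number of marks in row $\mu$. The eligible entries of that row have $\sum|z_j|\le(\|z\|_1+|(Xz)_\mu|)/2$. Hence $\mathbb En_\mu\le k+|(Xz)_\mu|/(2\|v\|_1)$ and $\operatorname{Var}n_\mu\le2k$. It follows that
$$\mathbb E\sum_\mu|v_\mu|(n_\mu-k)_+\le\sqrt{2k}\,\|v\|_1+\frac{\|v\|_2\|X\|\|z\|_2}{2\|v\|_1}\le C\sqrt k\,Nn.\tag{10}$$

Fix a marking for which both sums are at most three times the bounds in (9) and (10). Flip $\min(n_\mu,k)$ marked entries in each row. The resulting $k$-corruption $\tilde X$ and the vector $\tilde z=\tilde X^{\mathrm T}v$ satisfy
$$\|\tilde z\|_1\le\sum_j\big|f_j-|z_j|\big|+2\sum_\mu|v_\mu|(n_\mu-k)_+\le C\sqrt k\,Nn$$
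and
$$\|\tilde z\|_\infty\le2\|z\|_2+CN\sqrt{kn}=o(Nn).$$

*Step 3: exact cancellation.* Treat the columns in turn. For column $j$, put $y_\mu=v_\mu\tilde x_{\mu j}$. Its sum $\tilde z_j$ is even, because $\sum v_\mu$ is even. By Lemma 6 and Steps 1 and 2, Lemma 7 applies to $y$. Flipping the entries in the set $T$ makes the column orthogonal to $v$.

All columns together need at most $L(n+\|\tilde z\|_1/N)\le C_2\sqrt k\,n$ flips. Put $k'=\lceil C_2\sqrt k/\gamma\rceil$. At each column, take $E$ to be the set of rows that have already received $k'$ flips in this step. Then $|E|\le\gamma n$ throughout, and no row receives more than $k'$ flips.

At the end every column is orthogonal to $v\ne0$. Thus
$$d(X)\le k+k'\le(1+4\varepsilon)k_*+C_\varepsilon .$$
As $\varepsilon$ is arbitrary, (ii) follows under (2).

If $t<\sqrt{n\log n}$, then $k_*=O(1)$. Applying the upper bound to the first $n-\lceil\sqrt{n\log n}\,\rceil$ rows gives $d(X)=O(1)$ w.h.p. So (ii) holds in this case too.

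(iii) Let $S_m$ be a sum of $m$ independent signs. We use the identity $\mathbb E|S_m|/m=2a_m$.

For the upper bound, keep the first $2p$ rows. In a column with sum $z_j$, flip $|z_j|/2$ uniformly chosen entries of the majority sign. The rows then sum to zero. By symmetry and independence of the columns, the number of flips in a given row is binomial with parameters $n$ and $a_m$. Since $a_mn\ge c\sqrt n$, Chernoff's inequality and a union bound give, w.h.p.,
$$d(X)\le(1+o(1))a_mn\qquad(2\le m\le n).\tag{11}$$

For the lower bound, put $f(\lambda)=\mathbb E|x\cdot\lambda|$, where $x$ is a column of $X$. Symmetrization and contraction give
$$\mathbb E\sup_{\|\lambda\|_2=1}\big|\,\|X^{\mathrm T}\lambda\|_1-nf(\lambda)\big|\le4\sqrt{mn}=o(n).$$
By Khintchine's inequality, $f(\lambda)\ge c\|\lambda\|_2$. So w.h.p. $\|X^{\mathrm T}\lambda\|_1\ge(1-o(1))nf(\lambda)$ for all $\lambda$.

The norm $f$ is invariant under sign changes and permutations of the coordinates. Averaging the permutations of $(|\lambda_\mu|)_\mu$ gives $f(\lambda)\ge\|\lambda\|_1\mathbb E|S_m|/m=2a_m\|\lambda\|_1$. Now apply (1).

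(iv) The upper bound follows from (11). By Artstein-Avidan et al. (2006, Theorem 9 and the remark following it), w.h.p. $\|X^{\mathrm T}\lambda\|_1\ge c_\alpha n\|\lambda\|_2$ for all $\lambda$. Since $\|\lambda\|_1\le\sqrt n\|\lambda\|_2$, (1) gives the lower bound. □

## 4. Conclusion

When an adversary may change $1\le k=o(\sqrt n)$ bits of each random pattern, the capacity of the GHN is $(1-o(1))n$ and never exceeds Ma's value $n-1$. If also $k\to\infty$, the deficit is $(8+o(1))k\sqrt{(n/\pi)\log(\sqrt n/k)}$. For $\sqrt n\ll k\ll n$, the capacity falls to $(1+o(1))n^2/(2\pi k^2)$.

Two cases are not settled sharply. For $k$ of order $\sqrt n$, we have not determined the limiting number of patterns per neuron. For fixed $k\ge1$, Theorem 1 bounds the deficit by $O(\sqrt{n\log n})$, but it gives a matching order only when $k$ exceeds an absolute constant. In particular, the second term for $k=1$ remains open.
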